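# A Square-Root Law for Flow Reversal in Asynchronous Nonlinear Resource Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract—** A nonlinear resource allocation problem spreads divisible supplies over tasks with convex non-increasing costs, through arcs with arbitrary gains. Asynchronous auctions solve it by repeatedly taking back flow they have already assigned. We determine, up to logarithmic factors, how much flow must be taken back in the worst case. Let $C<\infty$ bound the marginal value of a unit of supply, let $\epsilon$ be the error allowed per unit, and let $\kappa=C/\epsilon$. We give a local auction on $n$ nodes in which every source reverses $O(\sqrt\kappa\log^3(n\kappa))$ times its own supply, counting all intermediate bids. Message delays and the release times of supplies are arbitrary, provided that no message is lost, no node fails and no supply is withdrawn. On some instances, even a central planner who knows the future must reverse $\Omega(\sqrt{\kappa\log\kappa})$ times the total supply. Our nodes wait for their neighbors. A protocol that must instead reach near optimality without its stalled nodes needs $\Omega(\kappa)$.

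## I. INTRODUCTION

In the nonlinear resource allocation problem (RAP), several kinds of resource are divided among tasks with diminishing returns. The problem goes back to Koopman's work on the distribution of effort [1], and it appears in search, sensor management and market equilibrium. Bangla and Castañón extended Bertsekas's auction [2] to RAP [3]. In [4], our starting point, they gave a version that terminates under total asynchronism [5], meaning that delays are finite but unbounded.

The central operation in [4] is *flow reversal*: a task returns resource to one source to make room for another. The termination proof there rests on showing that reversals are finite in number. For agents that act on their current allocations, the amount matters too, because each reversal takes a sensor or a searcher off its task. The familiar price war, in which three unit sources compete for two tasks that saturate at one unit, already reverses on the order of $\kappa$ units. When supplies become available over time, some reversal is unavoidable for any method. We ask how much, and whether local bidding can attain that amount.

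The closest earlier work concerns centralized algorithms with recourse. Bosek et al. [6] maintain a nearly maximum matching with $O(1/\epsilon)$ amortized changes. Solomon and Solomon [7] obtain $O(\psi/\epsilon)$ changes per update for weights with aspect ratio $\psi$. For unweighted matching with arrivals on one side, Bernstein, Holm and Rotenberg [8] prove an amortized bound of $O(\log^2 n)$, which was extended to matroids in [9]. Gains are covered in [10], [11], where capacities may be slightly violated. For RAP, re-solving whenever the released supply grows by a factor $1+1/\kappa$ reverses $O(\kappa)$ times the supply. We know of no published bound for general RAP with a smaller power of $\kappa$, even for a central planner.

We show that the correct power is $1/2$. Theorem 1 attains it, up to logarithmic factors, by local bidding in any reliable asynchronous network with finite $C$. The bound holds for each source separately, with arbitrary gains, and without differentiability or strict convexity. Theorem 2 gives the matching power as a lower bound. Theorem 3 shows that it is out of reach for protocols that must proceed without stalled nodes.

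Several ingredients are borrowed. Exponential splitting of supply appears in [12], [13], and multiplicative price adjustment in [14]. The handshake is Awerbuch's synchronizer [15], run on demand. Our mixing step is the fixed-share idea of [16], and [6] also makes decisions depend on past reassignments. Bounding displacement by entropy production goes back to Nash's work on diffusion [17]. The new step is an entropy inequality for the excess offered to the tasks, which remains valid with gains, kinks and changing flows.

Section II states the problem and Section III the algorithm. Section IV proves the upper bound, Section V proves the lower bounds, and Section VI concludes.

## II. NONLINEAR RESOURCE ALLOCATION WITH RELEASED SUPPLIES

Let $G=(W,T,E)$ be a connected bipartite graph with $N$ sources and $M$ sinks. Source $i$ has supply $s_i>0$ and neighbors $T_i$. Arc $(i,j)$ has gain $c_{ij}>0$. Sink $j$ has a convex non-increasing cost $f_j:\mathbb R_+\to\mathbb R$, with one-sided derivatives $f_j^-$ and $f_j^+$ and the convention $f_j^-(0)=-\infty$. We assume that $P_j=-f_j^+(0)$ is finite and that

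$$c_{ij}P_j\le C\qquad\forall (i,j)\in E.$$

Put $n=N+M$, $\Delta=\max_i|T_i|$ and $S=\sum_i s_i$. Fix $0<\epsilon\le C/2$ and let $\kappa=C/\epsilon$.

Each supply is *released* at some time. For the set $A$ of released sources, the RAP is

$$\min\ f(x)=\sum_j f_j\Big(\sum_{i\in A}c_{ij}x_{ij}\Big)\quad\text{s.t.}\quad \sum_{j\in T_i}x_{ij}=s_i\ \ \forall i\in A,\qquad x\ge0. \tag{1}$$

The setting of [4] is the case where all supplies are released at the start. The *gap* of a feasible flow is its cost minus the optimal cost $f^*(A)$. As in [4], we aim for a gap of at most $\epsilon\sum_{i\in A}s_i$.

The *reversal* $R_i$ is the sum of all decreases in the flows $x_{ij}$, $j\in T_i$, over the whole execution.

A demand $y_j\ge 0$ and a price $p_j\ge0$ satisfy *complementary slackness* if

$$-f_j^+(y_j)\le p_j\le -f_j^-(y_j). \tag{2}$$

We use weak duality in the following form.

**Proposition 1:** If (2) holds at every sink, then

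$$f^*(A)\ge\sum_j\big(f_j(y_j)+p_jy_j\big)-\sum_{i\in A}s_i\max_{j\in T_i}c_{ij}p_j .$$

*Proof:* By (2), $f_j(z)\ge f_j(y_j)-p_j(z-y_j)$ for all $z\ge0$. Substitute the amounts delivered by a feasible flow and sum over $j$. ∎

## III. TEMPERED RAP AUCTION

Each source splits its supply smoothly among its sinks, according to a temperature. Each sink lowers its price in proportion to the fraction of its offers that it does not want. A source that has moved a great deal doubles its temperature, which makes it less sensitive to prices. The main task of the analysis is to show that little supply is ever heated in this way.

Scale the costs so that $C=1$ and $\kappa=1/\epsilon$. All nodes know the constants

$$\ell=\ln\frac{40\Delta}{\epsilon},\qquad \lambda=\frac{\epsilon}{40\ell},\qquad \gamma=\frac\lambda8,\qquad \xi=\frac\epsilon4,$$

$$\bar t=\frac{8n}{\gamma\epsilon},\qquad L=\ln(1+\bar t),\qquad B=60\,\ell\sqrt{L/\lambda}.$$

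Nodes compute with real numbers, and a sink can minimize a convex function of one variable. Each node counts its own rounds $t=1,2,\dots$. The notation is as follows:

- $p_j(t)$ and $y_j(t)$: price and demand of sink $j$, initially $P_j$ and $0$;
- $w_{ij}(t)=c_{ij}p_j(t)$: value of arc $(i,j)$;
- $\theta_{ij}(t)$: share of source $i$ assigned to sink $j$;
- $\tau_i$: temperature of source $i$;
- $m_i$: supply advertised by source $i$, which may exceed $s_i$;
- $\sigma_i^\tau(t)$: the probability vector on $T_i$ proportional to $e^{w_{ij}(t)/\tau}$.

**Bidding Procedure** (source $i$, round $t$):

1) If the supply is not yet released, send zero offers and stop.
2) If this is the first round since release, set $\tau_i=\lambda$, $m_i=s_i$ and $\theta_i(t)=\sigma_i^\lambda(t)$. Set a counter to zero and go to step 5.
3) *Reweight.* Let $\theta_i(t)$ be the probability vector proportional to
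$$\theta_{ij}(t-1)\exp\big((w_{ij}(t)-w_{ij}(t-1))/\tau_i\big).$$
Add $\sum_j(\theta_{ij}(t-1)-\theta_{ij}(t))^+$ to the counter.
4) If the counter is at least $B$, reset it and *heat*, in this order:
$$\tau_i\leftarrow2\tau_i,\qquad \theta_i(t)\leftarrow\frac{\theta_i(t)+\xi\sigma_i^{\tau_i}(t)}{1+\xi},\qquad m_i\leftarrow(1+\xi)m_i .$$
5) Set the flows $x_{ij}(t)=s_i\theta_{ij}(t)$. Send each $j\in T_i$ the offer $c_{ij}m_i\theta_{ij}(t)$.

**Allocation Procedure** (sink $j$, round $t$):

1) Let $Z_j(t)$ be the sum of the offers. If it is zero, set $\rho_j(t)=0$, keep the price and demand, and go to step 4.
2) Put $\pi(\zeta)=p_j(t)\big(1-\gamma(1-\zeta/Z_j(t))\big)$. Choose $y_j(t+1)$ to minimize $f_j(y)+\int_0^y\pi(\zeta)\,d\zeta$ over $y\in[y_j(t),Z_j(t)]$.
3) Define the *relative excess* $\rho_j(t)\in[0,1]$ and the new price by
$$y_j(t+1)=(1-\rho_j(t))Z_j(t),\qquad p_j(t+1)=(1-\gamma\rho_j(t))\,p_j(t). \tag{3}$$
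4) Send $p_j(t+1)$ to all neighbors. The sink is *unsettled* in round $t$ if $\rho_j(t)p_j(t)>\epsilon P_j/8$.

Messages carry round numbers, and sources know the initial prices of their sinks. Three rules determine when nodes act.

- A sink sends its neighbors a *call* for round $t$, once, if it was unsettled in round $t-1$ or has received a round-$t$ offer.
- A source executes its next round $t$ when it has all the prices $p_j(t)$, $j\in T_i$, and has either a call for round $t$ or a newly released supply.
- A sink executes round $t$ when it has the round-$t$ offers of all its neighbors.

The network is *quiescent* when no message is in transit and no node can act.

## IV. VALIDITY AND CONVERGENCE

We need only the following conditions on the environment.

**Assumption 1:** Every message is eventually delivered, and every node that can act eventually does so. Delays need not be bounded, and messages may be reordered.

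**Assumption 2:** Release times are arbitrary and may depend on the execution, but a released supply is never withdrawn.

Whatever the delays, the values computed are those of a lock-step execution in which each source starts in some round. We analyze that execution. An *epoch* of a source is a maximal period at one temperature. It is *complete* if it ends in heating.

**Proposition 2:** The algorithm maintains the following.

(a) We have $y_j(t)\le Z_j(t)$, and (2) holds. Demands never decrease and prices never increase.

(b) In each epoch of source $i$ there are constants $A_j\in[1,e^{2\ell}]$ such that $\theta_{ij}(t)$ is proportional to $A_je^{w_{ij}(t)/\tau_i}$.

*Proof:* (a) The claims hold initially. Suppose they hold in round $t$ with $Z_j(t)>0$, the other case being trivial. Monotonicity is immediate from the procedure. Write $y'=y_j(t+1)$, so the new price is $\pi(y')$.

If $y'<Z_j(t)$, minimality gives $-f_j^+(y')\le\pi(y')$. If $y'=Z_j(t)$, then $\pi(y')=p_j(t)$, and the same inequality follows from (2) and convexity. If $y'>y_j(t)$, minimality gives $\pi(y')\le-f_j^-(y')$. If $y'=y_j(t)$, this follows from $\pi(y')\le p_j(t)$. So (2) is preserved.

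Reweighting multiplies each offer to $j$ by at least $e^{-\gamma\rho_j(t)/\lambda}\ge1-\rho_j(t)$. Releases and heating only add to offers. Hence $Z_j(t+1)\ge y_j(t+1)$.

(b) In the first epoch take $A_j=1$. Reweighting preserves the constants. Consider heating from $\tau$ to $2\tau$, and let $g_j=\max_kw_{ik}-w_{ij}$. By induction, $\theta_{ij}\le e^{2\ell-g_j/\tau}$ just before heating. Thus $\theta_{ij}\le\sqrt{\theta_{ij}}\le e^{\ell-g_j/(2\tau)}$, and

$$\frac\xi\Delta\le(\theta_{ij}+\xi\sigma^{2\tau}_{ij})\,e^{g_j/(2\tau)}\le2e^\ell .$$

The ratio of the two bounds is at most $e^{2\ell}$. ∎

**Proposition 3:** At most $\bar t$ rounds are executed. At any quiescent time, all nodes have executed the same number of rounds, every released source has started, and no sink was unsettled in the last round.

*Proof:* If one source executes round $t$, calls spread through the connected graph. By induction on $t$, every node then executes round $t$. This and the rules for acting give the description of quiescence.

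The first source to execute a given round does so because of its release or because a sink was unsettled in the preceding round. Each time sink $j$ is unsettled, its price falls by more than $\gamma\epsilon P_j/8$. There are therefore at most $N+8M/(\gamma\epsilon)\le\bar t$ rounds. ∎

We next collect estimates for one reweighting, from round $t$ to round $t+1$, at temperature $\tau$. We drop the source index, and all quantities refer to round $t$. Define

$$v=\max_jw_j,\qquad g_j=v-w_j,\qquad \beta=\gamma/\tau\le\tfrac18,\qquad a_j=\beta w_j\rho_j,$$

$$e^{-\bar a}=\sum_j\theta_je^{-a_j},\qquad r_j=e^{\bar a-a_j}-1 .$$

The value $w_j$ falls by $\tau a_j$, and the reweighted share is $\theta_j(1+r_j)$. Jensen's inequality and the bound $e^{-a}\le1-a/2$ on $[0,1]$ give

$$\sum_j\theta_jr_j=0,\qquad r_j\ge\bar a-a_j\ge-a_j,\qquad \bar a\le\sum_j\theta_ja_j\le2\bar a. \tag{4}$$

In particular, the counter increases by at most $2\bar a$.

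The quantity $\mu=\tau\ln\sum_jA_je^{w_j/\tau}$ lies in $[v,v+3\ell\tau]$ and falls by exactly $\tau\bar a$. Each $w_j$ falls by at most $1$ in total, so within an epoch $\mu$ does too. Hence

$$\sum_{\text{epoch}}\bar a\le1/\tau,\qquad\sum_{\text{epoch}}a_j\le1/\tau\quad\forall j. \tag{5}$$

Call an arc *far* if $g_j>4\ell\tau$, and *near* otherwise. Since $\theta_j\le e^{2\ell-g_j/\tau}$, far arcs satisfy

$$\theta_j\le e^{-2\ell},\qquad\theta_jg_j\le4\ell\tau e^{-2\ell}. \tag{6}$$

Consequently

$$\sum_j\theta_jg_j\le5\ell\tau. \tag{7}$$

**Theorem 1:** For any instance of Section II, under Assumptions 1 and 2, Tempered RAP Auction executes finitely many rounds and has the following properties.

(a) Whenever the network is quiescent, the flow is feasible for the released set $A$ and has gap at most $\epsilon\sum_{i\in A}s_i$.

(b) Over the whole execution,

$$R_i=O\big(s_i\sqrt\kappa\,\log\kappa\,\log^2(n\kappa)\big)\quad\forall i,\qquad \sum_iR_i=O\big(S\sqrt\kappa\,\log^2(n\kappa)\big).$$

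(c) In all but $O(\kappa^2\log(\Delta\kappa))$ rounds $t$, the flow $x(t)$ has gap at most $\epsilon S$ for the sources started by round $t$.

*Proof:* Let $S_t$ be the supply started by round $t$. Let $\Lambda_t=\sum_is_i\tau_i$, summed over those sources after their round-$t$ bids. Lemma 1 below shows that

$$\Lambda_t\le2\lambda S_t. \tag{8}$$

If source $i$ has heated $k_i$ times, then $\tau_i=2^{k_i}\lambda$ and $m_i=(1+\xi)^{k_i}s_i$. Write $m_e$ for the advertised supply in epoch $e$. Since $(1+\xi)^k\le1+\xi(2^k-1)\le2^k$,

$$\sum_i(m_i-s_i)\le\xi(\Lambda_t/\lambda-S_t),\qquad\sum_em_e\le2\Lambda_t/\lambda, \tag{9}$$

where $e$ ranges over all epochs begun by round $t$. Note that (9) does not depend on (8).

(a) Put $X(t)=\sum_j\rho_j(t)p_j(t)Z_j(t)$. Apply Proposition 1 to the demands and prices of round $t+1$. By (3),

$$f_j(y_j(t+1))\ge f_j(Z_j(t)),\qquad p_j(t+1)y_j(t+1)\ge(1-2\rho_j(t))\,p_j(t)Z_j(t).$$

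By (7) and $m_i\ge s_i$, we also have $\sum_jp_j(t)Z_j(t)\ge\sum_is_i(v_i-5\ell\tau_i)$. As prices do not increase, it follows that

$$f^*\ge\sum_jf_j(Z_j(t))-2X(t)-5\ell\Lambda_t .$$

Each $f_j$ is $P_j$-Lipschitz and $c_{ij}P_j\le1$, so $f(x(t))\le\sum_jf_j(Z_j(t))+\sum_i(m_i-s_i)$. With (8) and (9), this gives

$$f(x(t))-f^*\le\epsilon S_t/2+2X(t). \tag{10}$$

If no sink is unsettled, then $X(t)\le(\epsilon/8)\sum_im_i\le\epsilon S_t/4$. Proposition 3 now proves (a).

(b) An epoch, together with the heating that ends it, reverses at most $(B+2)s_i$. By (4) and (5), the counter never exceeds $2/\tau$. A complete epoch therefore has $\tau/\lambda\le2/(B\lambda)\le\sqrt\kappa$, so each source has at most $2+\frac12\log_2\kappa$ epochs.

The number of epochs of source $i$ is also $k_i+1\le\tau_i/\lambda$. By (8), the total reversal is at most $2(B+2)S$. Both claims follow from $B=O(\sqrt\kappa\,\ell^{3/2}L^{1/2})$ and $\ell,L=O(\log(n\kappa))$.

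(c) We have $\gamma X(t)=\sum_im_i\tau_i\sum_j\theta_{ij}a_{ij}$. For the last round, use the reweighting that would follow it, for which (4) and (5) remain valid. Then $\gamma\sum_tX(t)\le2\sum_em_e\le8S$. By (10), a gap above $\epsilon S$ requires $X(t)>\epsilon S/4$. This happens in at most $32/(\gamma\epsilon)$ rounds. ∎

**Lemma 1:** Inequality (8) holds in every round.

*Proof:* Consider the execution up to a given round. Define the *dissipation* of a reweighting by

$$d=\sum_{j:\,r_j<0}\frac{\theta_jr_j^2}{2\beta(\rho_j+1/\bar t)},$$

and let $D_e$ be its sum over epoch $e$. Lemma 2 below shows that a complete epoch at temperature $\tau$ has $D_e\ge90\ell L\tau/\lambda$. Lemma 3 shows that $\sum_em_eD_e\le20\ell L\sum_em_e$.

The temperatures of the complete epochs of source $i$ add up to $\tau_i-\lambda$. Using $m_e\ge s_i$ and (9), we obtain

$$90\,(\Lambda_t-\lambda S_t)\le40\,\Lambda_t ,$$

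which implies (8). ∎

**Lemma 2:** A complete epoch at temperature $\tau$ has $D_e\ge90\ell L\tau/\lambda$.

*Proof:* The final counter is the sum of $\theta_j|r_j|$ over the reweightings of the epoch and the arcs with $r_j<0$. We split this sum into three parts.

1) *Far arcs.* By (4), (5) and (6), these contribute at most $\Delta e^{-2\ell}/\lambda\le\ell$.

2) *Reweightings with $\mu<14\ell\tau$.* Each contributes at most $2\bar a$ and lowers $\mu\ge0$ by $\tau\bar a$. Together they contribute at most $28\ell$.

3) *Near arcs when $\mu\ge14\ell\tau$.* Here $w_j\ge\mu-7\ell\tau\ge\mu/2$, so

$$\sum_{j\text{ near}}\theta_j\beta\rho_j=\sum_{j\text{ near}}\frac{\theta_ja_j}{w_j}\le\frac{4\bar a}\mu\le\frac4\tau\ln\frac{\mu}{\mu-\tau\bar a}.$$

These reweightings form an initial segment of the epoch, during which $\mu$ stays in $[3\ell\tau,1+3\ell\tau]$. The logarithms therefore add up to at most $\ln(1+1/(3\ell\lambda))\le\ell$.

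There are at most $\bar t$ reweightings, and $\beta\le1/\tau$. Over the terms of this third part we thus have

$$\sum2\beta\theta_j(\rho_j+1/\bar t)\le(8\ell+2)/\tau\le10\ell/\tau .$$

By Cauchy–Schwarz, the third part contributes at most $\sqrt{10\ell D_e/\tau}$.

Hence $B\le29\ell+\sqrt{10\ell D_e/\tau}$. Since $B\ge58\ell$, we get $D_e\ge\tau B^2/(40\ell)=90\ell L\tau/\lambda$. ∎

**Lemma 3:** Up to any round, $\sum_em_eD_e\le20\ell L\sum_em_e$.

*Proof:* Let $\varphi(\rho)=\ln(1+\bar t\rho)$. For $0\le y\le z$, put

$$h(z,y)=\int_y^z\varphi(1-y/\zeta)\,d\zeta .$$

This function is non-negative, homogeneous of degree one and non-increasing in $y$. It is convex in $z$, with derivative $\varphi(1-y/z)\le L$. Define the entropy of the excess by

$$H(t)=\sum_jp_j(t)\,h\big(Z_j(t),y_j(t+1)\big),\qquad H(0)=0.$$

1) *Change in one round.* Let $\hat Z_j=\sum_ic_{ij}m_i\theta_{ij}(1+r_{ij})$ be the total offer after reweighting, but before releases and heating. Put

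$$\rho'_{ij}=\frac{\rho_j+r_{ij}}{1+r_{ij}}.$$

This is non-negative because $r_{ij}\ge-a_{ij}\ge-\rho_j/8$. Homogeneity, Jensen's inequality and convexity give

$$\begin{aligned}
h\big(\hat Z_j,(1-\rho_j)Z_j\big)&\le\sum_ic_{ij}m_i\theta_{ij}\,h(1+r_{ij},1-\rho_j)\\
&\le h\big(Z_j,(1-\rho_j)Z_j\big)+\sum_ic_{ij}m_i\theta_{ij}r_{ij}\,\varphi(\rho'_{ij}).
\end{aligned}$$

Lowering prices and raising demands can only decrease the entropy. The start of an epoch $e$ adds at most $m_e$ advertised supply, at value at most $1$ per unit. Therefore

$$H(t+1)\le H(t)+\sum_im_iQ_i+L\sum_{e\text{ begins at }t+1}m_e, \tag{11}$$

where $Q_i=\sum_j\theta_{ij}w_{ij}r_{ij}\varphi(\rho'_{ij})$.

2) *One source.* Drop the index $i$. We claim that

$$Q\le-d+2\bar a\sum_j\theta_jg_j+L\sum_j\theta_jg_ja_j. \tag{12}$$

If $v=0$, all terms vanish. Otherwise let $\bar\rho=\bar a/(\beta v)$, which lies in $[0,1]$ by (4). Since $\sum_j\theta_jr_j=0$,

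$$Q=\sum_j\theta_jw_jr_j\big(\varphi(\rho'_j)-\varphi(\bar\rho)\big)-\varphi(\bar\rho)\sum_j\theta_jg_jr_j .$$

As $-r_j\le a_j$, the final term, with its sign, is at most $L\sum_j\theta_jg_ja_j$. We bound the first sum arc by arc.

Suppose $r_j<0$. Then $a_j>\bar a$ and $w_j>0$, and

$$\rho_j-\bar\rho\ge\frac{a_j-\bar a}{\beta w_j}\ge\frac{|r_j|}{\beta w_j}.$$

Also $\rho_j-|r_j|\le\rho'_j\le\rho_j$ and $\beta w_j\le1/8$, so $\rho'_j-\bar\rho\ge|r_j|/(2\beta w_j)$. On $[0,\rho_j]$ we have $\varphi'\ge1/(\rho_j+1/\bar t)$. The arc therefore contributes at most

$$-\frac{\theta_jr_j^2}{2\beta(\rho_j+1/\bar t)},$$

and these contributions add up to $-d$.

Suppose $r_j>0$ and $w_j>0$. Then $r_j\le2(\bar a-a_j)$, and

$$\rho'_j\le\rho_j+r_j\le\frac{a_j}{\beta w_j}+\frac{\bar a-a_j}{\beta w_j}=\bar\rho\,\frac v{w_j}.$$

Hence $\varphi(\rho'_j)-\varphi(\bar\rho)\le\ln(v/w_j)\le g_j/w_j$. The arc contributes at most $\theta_jr_jg_j\le2\bar a\theta_jg_j$. All other arcs contribute zero, so (12) holds.

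3) *One epoch.* By (5) and (7), the terms $2\bar a\sum_j\theta_jg_j$ add up to at most $10\ell$. In the sum of $\theta_jg_ja_j$, near arcs contribute at most $4\ell\tau\cdot2/\tau=8\ell$. By (5) and (6), far arcs contribute at most $4\ell\Delta e^{-2\ell}\le\ell$. Thus

$$\sum_{\text{epoch }e}Q\le-D_e+10\ell+9\ell L .$$

Now sum (11) over the rounds and use $H\ge0$. This gives

$$\sum_em_eD_e\le(L+10\ell+9\ell L)\sum_em_e\le20\ell L\sum_em_e .\qquad∎$$

## V. LOWER BOUNDS

The environment may postpone each release until a protocol has reached a near optimal flow. The next bound therefore applies to every protocol that terminates with the guarantee of Theorem 1(a). In this section we describe sinks by their utilities $u_j=-f_j$, and we no longer normalize $C$.

**Theorem 2:** For every sufficiently large $\kappa$, there is an instance with at most $\kappa$ nodes and an order of releases with the following property. Every sequence of feasible flows with gap at most $\epsilon S$ after each release has total reversal $\Omega(S\sqrt{\kappa\log\kappa})$.

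*Proof:* Take $C=3$ and $\epsilon=3/\kappa$, and set

$$J=\lfloor\tfrac18\log_2\kappa\rfloor,\qquad q=\big\lfloor\sqrt{\kappa/(240J)}\big\rfloor,\qquad\delta=\frac1{2q}.$$

Let $N_0$ be the least multiple of $4^J$ that is at least $qJ$. For large $\kappa$, we have $N_0\le2qJ$ and $\delta\le1/4$.

There are $N_0$ *main* sources of unit supply and $J$ levels of sinks. For level $k=0,\dots,J-1$, divide the main sources into $K=N_0/4^k$ groups of size $4^k$, and create sinks $0,\dots,K$. Join each member of group $g$ to sinks $g-1$ and $g$ with gain $4^{-k}$. A whole group thus delivers one unit.

The inner sinks $1,\dots,K-1$ have utility $3\min(z,1)$. On $[a,a+1]$, for $a=0,\dots,q-1$, the left end has slope $2-2a\delta$ and the right end has slope $2-(2a+1)\delta$. Both ends have slope zero beyond $q$.

A *filler* is a unit source with a single arc of gain $1$. Each end sink has $q$ fillers, and each inner sink has one. The instance has $O(N_0)$ nodes, and $S\le5N_0$. Hence $\epsilon S\le\delta/4$.

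Release the main sources first. Then take the levels in increasing order. In each level, release the end fillers alternately, starting on the left, and then release the inner fillers.

Consider level $k$ after $b\in\{0,\dots,2q-2\}$ of its end fillers have been released. The next unit is worth $\pi=2-b\delta\in[1,2]$ at one end, called *favored*, and $\pi-\delta$ at the other. The favored end alternates with $b$.

Fix a feasible flow. Let $z_g$ be the amount that the main sources deliver to inner sink $g$, and $e$ the amount they deliver to the unfavored end. Let $o$ be $4^{-k}$ times the main supply sent to other levels. Earlier levels are saturated and later levels have smaller gains, so this supply earns at most $3o/4\le(\pi-\frac14)o$. Moreover,

$$3\min(z,1)\le3+\pi(z-1)-|z-1| .$$

The utility added by the main sources is therefore at most

$$3(K-1)+\pi-\delta e-\sum_g|z_g-1|-o/4 .$$

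Sending every group toward the favored end attains $3(K-1)+\pi$. A gap of at most $\delta/4$ thus forces

$$e+\sum_g|z_g-1|+o\le1/4. \tag{13}$$

Suppose the left end is favored, and let $\alpha_g$ be the fraction of group $g$ sent to its left sink. Accounting for the supply of groups $g,\dots,K$ gives

$$K-g+1\le\alpha_g+\sum_{g'=g}^{K-1}z_{g'}+e+o .$$

By (13), $\alpha_g\ge3/4$. The case of the right end is symmetric.

So each increase in $b$ reverses at least $N_0/2$. The total over all levels is at least $J(q-1)N_0=\Omega(S\sqrt{\kappa\log\kappa})$. ∎

Our handshake lets a stalled node hold up the others. To see what avoiding this would cost, suppose that some nodes are running while the rest have not yet taken a step. Call a protocol *non-blocking* if, whenever this situation persists, it eventually comes within $\epsilon S$ of the optimum of the running subnetwork. Flow sent to a stalled sink earns nothing.

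The next proof adapts the growing path of [7], [8] to divisible supplies.

**Theorem 3:** For $\kappa\ge8$, every non-blocking protocol has an instance and an execution with total reversal $\Omega(S\kappa)$. In this execution all supplies are released at the start and every node eventually runs.

*Proof:* Let $q=\lfloor\kappa/8\rfloor$. Take a path with $2q$ unit sources and $2q$ sinks, unit gains and utilities $\min(z,1)$. Then $C=1$ and $\epsilon S\le1/4$.

Run the middle $2q$ nodes first. Each time the gap in the running subnetwork is at most $\epsilon S$, start one more node at each end. The running path always has a unique perfect matching, and each extension changes the partner of every source that was already running.

Let source $i$ have partner $j$. Cut the running path next to $i$, on the side away from $j$. The piece containing $i$ and $j$ has equally many sources and sinks, and only its own sources feed its sinks. The gap is therefore at least $1-x_{ij}$, so $x_{ij}\ge3/4$.

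Each of the $q$ middle sources thus reverses at least $1/2$ at each of the $q$ extensions. The total is at least $q^2/2=Sq/4$. ∎

## VI. CONCLUSION

For RAP with bounded marginal values and supplies released over time, the worst-case flow reversal needed for near optimality is $\sqrt{C/\epsilon}$ times the supply, up to factors polylogarithmic in $nC/\epsilon$. In a reliable asynchronous network, a local auction attains this amount at every source simultaneously. Non-blocking protocols can be forced to reverse on the order of $C/\epsilon$ times the supply.

These results concern the movement of resources. Our bound of $O(|E|\bar t)$ messages has not been optimized, and the exact logarithmic factors remain open.
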